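# Sufficiency at Every Threshold through Frontier Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation should remain fair when a downstream user turns it into a decision. Independence and separation have this property. The *sufficiency rule* does not, since thresholding even the true risk usually violates it. We show that the guarantee can nevertheless be obtained. For any number of groups, whenever a sufficient decision exists at all, we construct one group-aware score whose every non-constant threshold is exactly sufficient. Among all sufficient decisions, its thresholds are simultaneously optimal for balanced accuracy, correlation, every weighted average of predictive values, and an explicit range of costs. For every other cost and every mixture of groups, their error is within a factor $4/3$ of optimal. No score with the same exact guarantees has a smaller factor, and no score at all achieves $7/6$. We also prove that, when base rates differ, a representation on which all linear classifiers are sufficient must be one-dimensional. Finally, we quantify the trade-off among group calibration, sufficiency of decisions and accuracy.

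## 1 Introduction

Risk scores are usually built by one party and used by many others. A hospital, an insurer and a screening program may read the same score, serve different populations and apply different cutoffs. Fair representation learning (Zemel et al., 2013; Madras et al., 2018) addresses this situation: the data are transformed once, so that later decisions are fair without further effort.

For the *independence* and *separation* rules this works, because both survive post-processing. In health care the natural requirement is often *sufficiency*, which asks that a prediction mean the same thing in every group. The score audited by Obermeyer et al. (2019) failed this requirement. It was also used at two cutoffs, one for referral and one for enrollment.

Sufficiency does not survive post-processing. A score can be calibrated in every group while its threshold decisions have unequal predictive values (Chouldechova, 2017; Canetti et al., 2019). The known remedies either abstain on part of the population or build a separate classifier for each objective (Baumann et al., 2022; Benger & Ligett, 2026).

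Shui et al. (2022) brought sufficiency into representation learning by making the optimal predictor invariant across groups. Their regression metric asks for something different from this principle: it compares predictive values *at all thresholds at once*. They left the trade-off among sufficiency, calibration and accuracy open. Their metric suggests the question of this paper. Can one score be sufficient at every threshold, and what do its users lose relative to sufficient classifiers built for each of them?

We answer it with the following principle. Among the best sufficient decisions, keep only those that lie on the ROC convex hull of this family *in every group*. These can be nested into one score. The difficulty is to show that enough decisions remain. We prove that a decision which falls below the hull in one group is suboptimal for a large class of users, and can be replaced at bounded cost for all others. Our contributions are as follows.

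**One score for all thresholds.** We construct a score that is exactly sufficient at every threshold, exactly optimal for a large class of objectives, and within $4/3$ of optimal for every cost (Theorem 3.2). No smoothness or support assumption is needed.

**Limits on all representations.** The factor $4/3$ is the best one compatible with the exact guarantees (Theorem 3.3). Higher-dimensional representations cannot help (Proposition 3.1).

**The triple trade-off.** A score that is nearly calibrated in each group and nearly sufficient at each threshold is worth little more than one bit (Theorem 4.2).

## 2 Sufficiency rule

Let $X$ be the input, $A$ a protected feature with finitely many values, and $Y\in[0,1]$ the label. This covers binary classification and bounded regression. Every group has positive probability, and $\mathbb E_a$ denotes expectation in group $a$. The base rates are $\pi_a=\mathbb E_aY$ and $\bar\pi=\mathbb EY$. We write
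$$\pi_-=\min_a\pi_a,\qquad \pi_+=\max_a\pi_a,\qquad \Delta=\pi_+-\pi_-,$$
and assume $\Delta>0$. The true risk is $\eta=\mathbb E[Y\mid X,A]$. Representations, scores and decisions are functions of $(X,A)$ and independent noise.

**Sufficiency of a decision.** A decision $R\in\{0,1\}$ is *sufficient*, with values $(p,q)\in[0,1]^2$, if
$$\mathbb E_a[(Y-p)R]=0,\qquad \mathbb E_a[(Y-q)(1-R)]=0\qquad\text{for all }a. \tag{1}$$
For binary labels, $p$ and $1-q$ are the common positive and negative predictive values. Adding the two equations gives
$$\pi_a=q+(p-q)\,\mathbb E_aR. \tag{2}$$
Hence $p\ne q$, and constant decisions are never sufficient.

We call $z=(p,q)$ a *rule* if $p>q$ and some decision satisfies (1). Let $\mathcal S$ be the set of rules, which we assume is non-empty. This is automatic for two groups, where one may select exactly the group with the higher base rate. Decisions with $p<q$ are treated in Remark B.4.

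**Sufficiency at every threshold.** The *thresholds* of a real score $S$ are the non-constant decisions $1\{S>t\}$ and $1\{S\ge t\}$. The score is *threshold-sufficient* if all of them are sufficient. For binary labels, the regression gap of Shui et al. (2022) integrates the difference of negative predictive values over thresholds. Threshold sufficiency requires this difference, and its positive counterpart, to vanish wherever they are defined.

**Relation to other fair rules.** By (2), the selection rates of a sufficient decision differ by at least $\Delta$ across groups. Threshold sufficiency therefore cannot be obtained by making the score independent of the group.

## 3 Fair representation learning as the design of one score

We first show that only scores need to be considered.

**Proposition 3.1.** *Let $Z\in\mathbb R^d$ be a representation. If every non-constant decision $1\{\langle w,Z\rangle>t\}$ is sufficient, then $Z$ lies almost surely on a line. If every non-constant binary function of $Z$ is sufficient, then $Z$ takes at most two values.*

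**Downstream users.** A user serves a mixture of the groups, with base rate $\pi\in[\pi_-,\pi_+]$, and has a cost $c\in[0,1]$. The user's error is the mean of $c(1-Y)R+(1-c)Y(1-R)$ in that mixture. By (1) and (2), a rule $z=(p,q)$ has error
$$\mathrm{err}_z(\pi,c)=\pi(1-c)-G_z(\pi,c),\qquad G_z(\pi,c)=\frac{(\pi-q)(p-c)}{p-q}. \tag{3}$$
We call $G_z$ the gain. The benchmark is the best sufficient classifier built for this user alone:
$$\mathrm{OPT}(\pi,c)=\min_{z\in\mathcal S}\mathrm{err}_z(\pi,c).$$

Let $\Pi$ consist of $\bar\pi$ and all the $\pi_a$. A user is *regular* if no element of $\Pi$ lies strictly between $\pi$ and $c$. Balanced error is the case $c=\pi$, so it is regular in every mixture. With two groups, a user of the whole population is regular for every $c\in[\pi_-,\pi_+]$.

**Theorem 3.2 (One score for all users).** *There is a score $S$ with the following properties.*

*(a) $S$ is threshold-sufficient. The mean of $Y$ given $S$ is non-decreasing in $S$, in each group and in the whole population.*

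*(b) For every regular user, some threshold of $S$ has error $\mathrm{OPT}(\pi,c)$. Thresholds of $S$ also attain the maximum over $\mathcal S$ of every weighted average of $p$ and $1-q$, and of the correlation between label and decision in every mixture of groups.*

*(c) For every user, some threshold of $S$ has error at most*
$$\min\left\{\tfrac43\,\mathrm{OPT}(\pi,c),\ \mathrm{OPT}(\pi,c)+\Delta\right\}.$$

The score depends on neither the user's mixture nor the user's objective, and the user does not need the protected feature. Some loss in (c) is unavoidable.

**Theorem 3.3 (Lower bounds).** *The following hold for two groups, binary labels and three input values.*

*(a) For every $\delta>0$ there is a population in which every threshold-sufficient score that is optimal for all regular users leaves some user with error at least $(4/3-\delta)\,\mathrm{OPT}$ at every threshold.*

*(b) There is a population in which every threshold-sufficient score leaves some user with error above $\frac76\,\mathrm{OPT}$ at every threshold.*

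The three statements are proved in Appendices A, B and C.

## 4 Proposed Algorithm

For $z=(p,q)$ and a base rate $x\in[\pi_-,\pi_+]$, put
$$D_z=p-q,\qquad \mu_z(x)=\frac{x-q}{D_z},\qquad \varphi_z(x)=\frac{(x-q)(p-x)}{D_z}.$$
In a mixture with base rate $x$, the rule $z$ has selection rate $\mu_z(x)$, and its covariance with $Y$ is $\varphi_z(x)$. These are linear coordinates on the ROC plane. They satisfy
$$\varphi=(p-x)\mu=(x-q)(1-\mu)=D\mu(1-\mu). \tag{4}$$

**Computing the frontier.** Let $K_a(m)$ be the largest covariance with $Y$, in group $a$, of a decision with selection rate $m$. It is attained by selecting the fraction $m$ with highest $\eta$. The function $K_a$ is concave and continuous, and it vanishes at $0$ and $1$. Mixing with an independent coin attains any smaller non-negative covariance at the same rate. Hence
$$\mathcal S=\big\{z\in[\pi_+,1]\times[0,\pi_-]:\ \varphi_z(\pi_a)\le K_a(\mu_z(\pi_a))\text{ for all }a\big\}. \tag{5}$$
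The *frontier* $F$ consists of the rules $(p,q)$ for which no rule has both $p'>p$ and $q'<q$.

**Aligning the groups.** The frontier need not trace a concave curve in a given group. For $x\in\Pi$, let $V_x$ be the upper boundary of the convex hull of $(0,0)$, $(1,0)$ and the points $(\mu_z(x),\varphi_z(x))$ with $z\in F$. We keep
$$\Gamma=\{z\in F:\ \varphi_z(x)=V_x(\mu_z(x))\text{ for all }x\in\Pi\}. \tag{6}$$

**Building the ranks.** In group $a$ we draw a rank $U$ from $\eta$ and independent noise. It is uniform on $[0,1]$ and satisfies
$$\mathrm{Cov}_a(Y,1\{U\le m\})=V_{\pi_a}(m)\qquad\text{for all }m. \tag{7}$$
Appendix B shows that such a rank exists.

When $V_{\pi_a}$ is a polygon, the construction is explicit. Start from the rank by decreasing $\eta$, with ties broken at random, whose covariance curve is $K_a$. For each edge of the polygon, find the interval on which the current curve exceeds the line through that edge. Redraw the ranks in this interval uniformly within it. This replaces the curve by its minimum with the line, so the final curve is $V_{\pi_a}$.

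> **Algorithm 1: Frontier Alignment**
>
> 1. Compute the curves $K_a$ and the frontier $F$.
> 2. Keep the rules $\Gamma$ in (6).
> 3. Given $(X,A)$, draw the rank $U$ in (7).
> 4. Return $S=\max\{p+q:\ z=(p,q)\in\Gamma,\ U\le\mu_z(\pi_A)\}$, with $S=0$ if this set is empty.

In practice $F$ is replaced by a finite subset. Step 2 then takes one convex hull computation per base rate, and sufficiency remains exact.

**Learning from samples.** Fix any trained real-valued predictor $f(X,A)$, and take $n$ fresh samples from each of the $N$ groups. Use the empirical base rates, and let $K_a$ be the concave hull of the empirical threshold points of $f$. Its vertices divide the values of $f$ into blocks. Draw the initial rank uniformly from the rank interval of the block. If the empirical problem satisfies our standing assumptions, run Algorithm 1 on a finite subset of its frontier.

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every distribution, the following holds with probability at least $1-\delta$. Every threshold $R$ of the learned score has values $(p,q)$ for which, in every group,*
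$$|\mathbb E_a[(Y-p)R]|+|\mathbb E_a[(Y-q)(1-R)]|\le C\sqrt{\log(2N/\delta)/n}.$$

### 4.1 The cost of threshold sufficiency: Calibration–Accuracy Trade-off

For a random variable $W$, define
$$\mathrm{gap}(W)=\sum_a\mathbb E_a\big|\,\mathbb E_a[Y\mid W]-\mathbb E[Y\mid W]\,\big|.$$
This is a group-balanced form of the sufficiency gap of Liu et al. (2019).

Let $Z$ be any representation whose optimal predictor $S=\mathbb E[Y\mid Z]$ is not constant. Let $R_t=1\{S>t\}$ range over the non-constant decisions of this form, and put $S_t=\mathbb E[S\mid R_t]$. Define
$$\kappa=\mathrm{gap}(S),\qquad \gamma=\sup_t\mathrm{gap}(R_t),\qquad \nu=\inf_t\mathbb E(S-S_t)_+.$$
Here $\kappa$ measures miscalibration within groups, and $\gamma$ measures the failure of threshold sufficiency.

The number $\nu$ bounds the value of $Z$ beyond one bit. Indeed, a user of the whole population who sees only $R_t$ loses $\mathbb E(S-c)_+-\mathbb E(S_t-c)_+$. This is at most $\mathbb E(S-S_t)_+$ for every cost $c$.

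**Theorem 4.2 (Triple trade-off).** *Every such representation satisfies*
$$\kappa+\gamma\ \ge\ \nu\,\Delta .$$
*In particular, if $\kappa=\gamma=0$, then $S$ takes only two values.*

The proof is in Appendix E, and Section 6 shows that the order in $\Delta$ is right. An invariant optimal predictor, in the sense of Shui et al. (2022), has $\kappa=0$. Its thresholds can therefore all be sufficient only if it carries a single bit. A single bit can be worse than $\mathrm{OPT}$ by an unbounded factor (Appendix C).

Any two of the three goals are compatible:

| Score | Calibrated in groups | Threshold-sufficient | Error at most $\frac43\mathrm{OPT}$ for all users |
|---|---|---|---|
| True risk $\eta$ | yes | not in general | yes |
| One sufficient decision | yes | yes | not in general |
| Algorithm 1 | not in general | yes | yes |

(In the first row the user may also choose a constant decision.)

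The miscalibration has a fixed direction. Take two thresholds of one score, with rules $z_0,z_1$ such that $p_0<p_1$ and $q_0<q_1$. In a group with base rate $x$, the people between these thresholds have mean label
$$\frac{p_0\mu_{z_0}(x)-p_1\mu_{z_1}(x)}{\mu_{z_0}(x)-\mu_{z_1}(x)}.$$
This ratio of affine functions has a positive denominator on $[q_1,p_0]$. It equals $p_0$ at the left end and $q_1$ at the right end, so it is decreasing. Between the two thresholds, the group with the higher base rate has the *lower* risk.

## 5 Related Work

**Sufficiency of decisions.** Chouldechova (2017) distinguished calibration from predictive parity. Canetti et al. (2019) showed that thresholding calibrated scores cannot in general equalize both predictive values, and they restored parity by allowing deferrals. Baumann et al. (2022) and Zeng et al. (2022) studied optimal classifiers under sufficiency and under parity of positive predictive values, respectively.

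The closest work is Benger & Ligett (2026). For finite-valued calibrated scores, they characterize the attainable pairs $(p,q)$ and trace the boundary to optimize a given objective. Formula (5) and Lemma B.1 restate that geometry for general distributions. Their method returns one classifier per objective. We study when these classifiers can be thresholds of one score, and what is lost when they cannot.

**Fair scores and representations.** Under independence, optimal scores come from Wasserstein barycenters (Chzhen et al., 2020; see also Strack & Yang, 2024). Under separation, the attainable decisions form a convex intersection of ROC regions (Hardt et al., 2016). Theorem 3.2 provides a counterpart for sufficiency, where mixtures of fair decisions are generally unfair.

Reich & Vijaykumar (2021) design calibrated scores with equal error rates at one given cutoff. Lechner et al. (2021) prove impossibility results for representations whose task or data distribution may change. Kleinberg et al. (2017) and Elzayn & Goldin (2026) relate calibration to error balance, whereas Theorem 4.2 relates two forms of sufficiency. The difference between those two forms is known as infra-marginality (Simoiu et al., 2017).

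Our construction uses two classical tools: ROC convex hulls (Provost & Fawcett, 2001) and the comparison of experiments (Blackwell, 1953; Strassen, 1965).

## 6 Example

Take two equally likely groups, with $\eta$ uniform on $[\pi_a-w,\pi_a+w]\subset[0,1]$ and $\Delta<w$. Then $K_a(m)=wm(1-m)$, the frontier is the segment $p-q=w$, and $\Gamma=F$. Up to relabeling, Algorithm 1 returns
$$S=\eta+\pi_A,\quad\text{clipped to }[2\pi_+-w,\ 2\pi_-+w].$$
Its threshold at $t$ has $p=(t+w)/2$ and $q=(t-w)/2$ in both groups. Since no frontier rule is discarded, the score is optimal for every user. For $\pi_0=0.4$, $\pi_1=0.5$ and $w=0.3$, the values are as follows.

| Decision | $p$, group 0 | $p$, group 1 | $q$, group 0 | $q$, group 1 |
|---|---|---|---|---|
| $\eta>0.5$ | 0.600 | 0.650 | 0.300 | 0.350 |
| $S>0.80$ | 0.550 | 0.550 | 0.250 | 0.250 |
| $S>0.95$ | 0.625 | 0.625 | 0.325 | 0.325 |

Now fix $w$ and let $\Delta\to0$. The representation $\eta$ has $\kappa=0$ and $\gamma=O(\Delta)$. The representation $S$ has $\gamma=0$ and $\kappa=O(\Delta)$. In both cases $\nu$ stays bounded away from zero, so Theorem 4.2 is tight here up to a constant.

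## 7 Conclusion

A score can guarantee sufficiency to every user who thresholds it. Relative to a sufficient classifier built for the purpose, regular users lose nothing, and the error of any other user grows by at most one third. Such a representation must be one-dimensional, and it must give up calibration within groups unless it carries only one bit.

## Limitations

The score uses the protected feature and randomization. We do not treat attribute-blind representations.

For non-binary labels we equalize conditional means, as in the sufficiency rule of Shui et al. (2022). Their regression metric also thresholds the label, and our results cover that metric only for binary labels. Their probabilistic calibration in regression also differs from the group calibration in Theorem 4.2.

If exact optimality for regular users is not required, we only locate the best factor between $7/6$ and $4/3$.

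The guarantee concerns thresholds. It does not cover constant decisions or bands between two thresholds, and a user whose budget falls inside an atom of $S$ cannot meet it with a threshold.

## A Proof of Proposition 3.1

Let groups $0$ and $1$ have base rates $\pi_-$ and $\pi_+$, and let $P$ be their equal mixture. For a sufficient decision $R$, put
$$m=P(R=1),\qquad y=\mathrm{Cov}_P(Y,R),\qquad d=\mathbb E_1R-\mathbb E_0R.$$
By (1) and (2), $y=(p-q)m(1-m)$ and $d=\Delta/(p-q)$. Hence
$$yd=\Delta\,m(1-m),\qquad m\ge\Delta/2. \tag{8}$$

**No partition has three sufficient parts.** Suppose that three events with sufficient indicators partition the space. Then $\sum_i y_i=\sum_i d_i=0$ and $\sum_i m_i=1$. Expanding $y_3d_3=(y_1+y_2)(d_1+d_2)$ with (8) gives
$$y_1d_2+y_2d_1=-2\Delta m_1m_2.$$
The square of the left side is at least $4y_1d_1y_2d_2$. Therefore $m_1m_2\ge(1-m_1)(1-m_2)$, that is, $m_1+m_2\ge1$. This contradicts $m_3>0$, and the second claim follows.

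**Linear classifiers.** Suppose that the support of $Z$ is not contained in a line. By (8), every open halfspace of positive probability has $P$-mass at least $\Delta/2$. The support is therefore bounded.

Let $v$ be a point of the support with largest norm. The events $\{\langle v,Z\rangle>\|v\|^2-\epsilon\}$ are non-trivial for small $\epsilon>0$, and they decrease to $\{Z=v\}$. Passing to the limit in (1), along a convergent subsequence of values, shows that $1\{Z=v\}$ is sufficient.

Choose support points $u,u'$ such that $u-v$ and $u'-v$ are linearly independent. The vectors $w$ with $\langle w,u-v\rangle>0>\langle w,u'-v\rangle$ form a non-empty open set. By Fubini's theorem, for almost every $w$ the hyperplane through $v$ with normal $w$ has no mass outside $v$. Fix a $w$ with both properties. The two open halfspaces and $\{Z=v\}$ form, up to a null set, a partition into three sufficient parts. This is a contradiction. ∎

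## B Proof of Theorem 3.2

Write $z\preceq z'$ if $p\le p'$ and $q\le q'$, and $z\prec z'$ if also $z\ne z'$. Since $x=\mu p+(1-\mu)q$, the rate $\mu_z(x)$ is non-increasing in this order. If $z\prec z'$ have the same rate, then that rate is $0$ or $1$. We will also use
$$\partial_pG=\frac{(\pi-q)(c-q)}{D^2},\qquad \partial_qG=-\frac{(p-\pi)(p-c)}{D^2}. \tag{9}$$

**Lemma B.1.** *The frontier is compact and totally ordered. Its ends are $z_-=(\pi_+,q_{\min})$ and $z_+=(p_{\max},\pi_-)$, where the extrema are taken over $\mathcal S$. Each objective in Theorem 3.2 has an optimum on $F$.*

*Proof.* By (5), $\mathcal S$ is compact. So is $F$, because its complement in $\mathcal S$ is relatively open. Any two frontier rules are comparable by the definition of $F$.

Let $(p,q)\in\mathcal S$, $\pi_+\le p'\le p$ and $q\le q'\le\pi_-$. Concavity of $K_a$ and (4) give
$$K_a(m)\ge\min\{(p-\pi_a)m,\ (\pi_a-q)(1-m)\}.$$
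By (4) and (5), it follows that $(p',q')\in\mathcal S$. Thus $z_\pm\in F$. It also follows that raising $p$ as far as possible in $\mathcal S$, or lowering $q$ as far as possible, leads to a frontier rule.

By (9), the first move does not lower the gain when $c\ge\pi_-$, and the second does not lower it when $c\le\pi_+$. The other objectives are non-decreasing in $p$. For the correlation this holds because it is non-negative and its square is $(\pi-q)(p-\pi)/\mathrm{Var}(Y)$. We set the correlation to zero when either variable is constant in the mixture. ∎

The next lemma is what allows us to compare different base rates.

**Lemma B.2.** *Fix $x\in[\pi_-,\pi_+]$ and $z_0\prec z_1$ in $F$. Write $\mu_i,\varphi_i$ for their values at $x$, and $D_i=D_{z_i}$. Suppose that $\mu_0>\mu_1$ and that the affine function $\ell$ with $\ell(\mu_i)=\varphi_i$ is not identically zero. For $\theta\in(0,1)$ and $m=(1-\theta)\mu_0+\theta\mu_1$,*
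$$\frac{m(1-m)}{\ell(m)}\ \ge\ \frac{1-\theta}{D_0}+\frac{\theta}{D_1}.$$

*Proof.* By (4),
$$\ell(0)=\frac{\mu_0\mu_1(p_1-p_0)}{\mu_0-\mu_1}\ge0,\qquad \ell(1)=\frac{(1-\mu_0)(1-\mu_1)(q_1-q_0)}{\mu_0-\mu_1}\ge0.$$
So $\ell>0$ on $(0,1)$. The function $H(m)=m(1-m)/\ell(m)$ extends continuously to $[0,1]$. It is concave, because $H''=-2\ell(0)\ell(1)/\ell^3$.

It remains to check that $H(\mu_i)\ge1/D_i$.

- If $0<\mu_i<1$, equality holds by (4).
- If $\mu_1=0$, then $q_1=x$ and $\ell(m)=(p_0-x)m$. So $H(0)=1/(p_0-x)\ge1/D_1$.
- If $\mu_0=1$, then $p_0=x$ and $\ell(m)=(x-q_1)(1-m)$. So $H(1)=1/(x-q_1)\ge1/D_0$. ∎

**Lemma B.3.** *Let $z\in F\setminus\Gamma$. There are $x\in\Pi$, frontier rules $z_0\prec z\prec z_1$, a weight $\theta\in(0,1)$ and numbers $\epsilon,k>0$ such that*
$$\overline{\mu(x)}=\mu_z(x)\in(0,1),\qquad \overline{\varphi(x)}=\varphi_z(x)+\epsilon,\qquad \overline{1/D}=1/D_z-k.$$
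*A bar denotes the average over $z_0,z_1$ with weights $1-\theta,\theta$. Consequently, for all real $\pi$ and $c$,*
$$\overline{G(\pi,c)}-G_z(\pi,c)=\epsilon+k(\pi-x)(c-x). \tag{10}$$
*In particular, $z_\pm\in\Gamma$.*

*Proof.* Choose $x\in\Pi$ with $\varphi_z(x)<V_x(m)$, where $m=\mu_z(x)$. Since $V_x(0)=V_x(1)=0$, we have $0<m<1$. The boundary point $(m,V_x(m))$ is a convex combination of two of the points that generate the hull.

Suppose that $(0,0)$ has positive weight. Since $V_x(m)>0$, the other point comes from a rule $z_0$ with rate above $m$. Then $z_0\prec z$, and (4) gives $V_x(m)=(p_0-x)m\le\varphi_z(x)$, which is false. The point $(1,0)$ is excluded in the same way.

So both points come from frontier rules. The only frontier rule with rate $m$ is $z$, so these rules satisfy $z_0\prec z\prec z_1$ and both have positive weight. By (4) and Lemma B.2,
$$\frac1{D_z}=\frac{m(1-m)}{\varphi_z(x)}>\frac{m(1-m)}{V_x(m)}\ge\overline{1/D}.$$

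Finally, (10) follows by averaging the expansion
$$G(\pi,c)=\varphi(x)+(\pi-x)(1-\mu(x))-(c-x)\mu(x)-\frac{(\pi-x)(c-x)}{D}. \tag{11}$$
∎

### Part (a)

We use Strassen's theorem in the following form. Let $\zeta$ and $\eta$ be bounded variables with equal means. Suppose that, for every $m$, the integral of the top $m$ quantiles of $\zeta$ is at most that of $\eta$. Then they have a coupling with $\mathbb E[\eta\mid\zeta]=\zeta$.

Fix a group $a$. By (5) and concavity, $V_{\pi_a}\le K_a$. So the theorem applies to $\zeta=\pi_a+V_{\pi_a}'(U)$ with $U$ uniform. Take $U$ and $\eta$ conditionally independent given $\zeta$, and generate $U$ from its conditional law given $\eta$, using fresh noise. Then $\mathbb E_a[Y\mid U]=\zeta$, which gives (7).

For $z\in\Gamma$, the decision $R_z=1\{U\le\mu_z(\pi_A)\}$ has rate $\mu_z(\pi_a)$ and covariance $\varphi_z(\pi_a)$ in group $a$. It is therefore sufficient with values $z$.

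Each $V_x$ is continuous, so $\Gamma$ is compact and $S$ is well defined. A threshold $1\{S\ge t\}$ equals $R_z$ for the least $z\in\Gamma$ with $p+q\ge t$. A threshold $1\{S>t\}$ is an increasing limit of such decisions, so it equals some $R_z$ almost surely. Hence the thresholds of $S$ realize exactly the rules in $\Gamma$.

Consider a group or the whole population, with base rate $x\in\Pi$. The mean of $Y$ on an interval of scores is $x$ plus the slope of the corresponding chord of $V_x$. By concavity, higher intervals have means at least as large. Refining the intervals and applying martingale convergence proves the monotonicity claim. ∎

### Part (b)

Take an optimum $z\in F$ and suppose that $z\notin\Gamma$. Apply Lemma B.3.

For a regular user, $(\pi-x)(c-x)\ge0$. So (10) is positive, and one of $z_0,z_1$ is strictly better than $z$.

For $\omega\in[0,1]$, we have
$$\omega p+(1-\omega)(1-q)=\omega x+(1-\omega)(1-x)+\frac{\omega(1-\mu(x))+(1-\omega)\mu(x)}{1/D}.$$
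Averaging over $z_0,z_1$ preserves the positive numerator of the last term and lowers its denominator.

The squared correlation is proportional to $G(\pi,\pi)/(1/D)$. Here averaging raises the numerator, by (10), and lowers the denominator.

A ratio of averages is at most the larger of the two ratios. So in each case $z_0$ or $z_1$ is strictly better than $z$, which is a contradiction. ∎

### Part (c)

Let $z_*=(p_*,q_*)\in F$ be optimal for $(\pi,c)$. Suppose that $c>p_*$. By (9), the gain does not fall when we raise $q$ to $\pi_-$ and then raise $p$ to $p_{\max}$. So $z_+\in\Gamma$ is optimal. Likewise, $z_-$ is optimal if $c<q_*$. We may therefore assume
$$q_*\le c\le p_*,\qquad z_*\notin\Gamma.$$
For real $s$, let $[s]$ be the nearest point of $[\pi_-,\pi_+]$. We will use the symmetry $(Y,R,\pi,c)\mapsto(1-Y,1-R,1-\pi,1-c)$, which preserves errors and the construction of $\Gamma$.

**The additive bound.** Put $x=[c]$. The user $(x,c)$ is regular, so it has an optimum $z\in\Gamma$. If $\pi=x$ we are done. By symmetry assume $\pi<x$, so that $c\ge x$.

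The gain is affine in its first argument, with slope $(p-c)/(p-q)$. This slope is at most $1$ for $z$ and at least $0$ for $z_*$. Hence
$$G_z(\pi,c)\ge G_z(x,c)-\Delta\ge G_{z_*}(x,c)-\Delta\ge G_{z_*}(\pi,c)-\Delta.$$

**Two kept rules around $z_*$.** For real $s$, let $M(s)$ be the set of maximizers of $G_z([s],s)$ over $F$. We have $([s]-x)(s-x)\ge0$ for every $x\in\Pi$, so (10) gives $M(s)\subset\Gamma$. In particular, $z_*\notin M(s)$.

Let $I_+$ be the set of $s$ for which $M(s)$ contains a rule above $z_*$. Define $I_-$ in the same way with a rule below $z_*$. These sets cover $\mathbb R$, and they are closed by compactness.

We check that $I_+$ is non-empty. For $s>\pi_+$, the maximized function is $\varphi_z(\pi_+)-(s-\pi_+)\mu_z(\pi_+)$. If $\mu_{z_+}(\pi_+)<\mu_{z_*}(\pi_+)$, then $z_+$ beats every $z\preceq z_*$ for large $s$. Otherwise these two positive rates are equal, so both equal $1$. Then $p_{\max}=\pi_+$ and all frontier rules tie, contradicting $z_*\notin M(s)$. By symmetry, $I_-$ is also non-empty.

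Since $\mathbb R$ is connected, some $s$ lies in both sets. Choose $z_0\prec z_*\prec z_1$ with $z_0,z_1\in M(s)$. From now on put $x=[s]$, and write $\mu_i,\varphi_i$ for values at $x$, where $i\in\{0,*,1\}$. By (11), there is an affine function $\ell$ of slope $s-x$ such that
$$\varphi_0=\ell(\mu_0),\qquad \varphi_1=\ell(\mu_1),\qquad \varphi_*<\ell(\mu_*).$$

If $\pi=x$, then (11) shows that $z_0$ or $z_1$ beats $z_*$, which is impossible. By symmetry assume that $d=x-\pi>0$. Then $x>\pi_-$, so $s\ge x$, the function $\ell$ is non-decreasing, and $\mu_1>0$. Also $\mu_0<1$, since otherwise $\ell(\mu_*)\le\ell(1)=0\le\varphi_*$. Thus
$$0<\mu_1<\mu_*<\mu_0<1,\qquad \varphi_0\ge\varphi_1>0.$$

**Moving $z_*$ up to the chord.** Write $\mu_*=(1-\theta)\mu_0+\theta\mu_1$. Let $z'=(p',q')$ be the pair with rate $\mu_*$ and covariance $\ell(\mu_*)$ at $x$. It need not belong to $\mathcal S$. By (4), $p'>p_*$ and $q'<q_*$. Since $q_*\le c\le p_*$, formula (9) gives
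$$\mathrm{err}_{z'}(\pi,c)\le\mathrm{OPT}(\pi,c).$$

Put $\mathrm{FP}_z(y)=\mu_z(y)(1-p)$ and $\mathrm{FN}_z(y)=(1-\mu_z(y))q$, so that
$$\mathrm{err}_z(\pi,c)=c\,\mathrm{FP}_z(\pi)+(1-c)\,\mathrm{FN}_z(\pi).$$
At $y=x$ these quantities equal $(1-x)\mu-\varphi$ and $x(1-\mu)-\varphi$. So at $x$, their values for $z'$ are the $\theta$-averages of their values for $z_0$ and $z_1$.

**False negatives.** For every pair $z$,
$$\mathrm{FN}_z(\pi)=\mathrm{FN}_z(x)+d\,\big(x/D_z-\mu_z(x)\big).$$
Lemma B.2 gives $1/D_{z'}\ge(1-\theta)/D_0+\theta/D_1$. Hence
$$\mathrm{FN}_{z'}(\pi)\ge(1-\theta)\,\mathrm{FN}_{z_0}(\pi)+\theta\,\mathrm{FN}_{z_1}(\pi). \tag{12}$$

**False positives.** For the three pairs $z_0,z_1,z'$, we have $\mathrm{FP}_z(\pi)=T_z\,\mathrm{FP}_z(x)$, where
$$T_z=\frac{\pi-q}{x-q}=1-\frac{d\,(1-\mu_z(x))}{\varphi_z(x)}.$$
The product $\varphi T$ is affine in $(\mu,\varphi)$. Therefore
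$$T_{z'}=\frac{(1-\theta)\varphi_0T_{z_0}+\theta\varphi_1T_{z_1}}{(1-\theta)\varphi_0+\theta\varphi_1}.$$
Since $q_0\le q_1\le\pi$, we have $T_{z_0}\ge T_{z_1}\ge0$, so $T_{z'}\ge T_{z_1}$. Since $\varphi_0\ge\varphi_1$, we also have $T_{z'}\ge(1-\theta)T_{z_0}$. Hence
$$\mathrm{FP}_{z'}(\pi)\ge(1-\theta)^2\,\mathrm{FP}_{z_0}(\pi)+\theta\,\mathrm{FP}_{z_1}(\pi). \tag{13}$$

Combining (12) and (13), with all errors evaluated at $(\pi,c)$, we obtain
$$\mathrm{OPT}\ge(1-\theta)^2\,\mathrm{err}_{z_0}+\theta\,\mathrm{err}_{z_1}\ge(1-\theta+\theta^2)\min_i\mathrm{err}_{z_i}\ge\tfrac34\min_i\mathrm{err}_{z_i}.$$
Both $z_0$ and $z_1$ are thresholds of $S$. ∎

**Remark B.4.** A sufficient decision with $p<q$ is the complement of a rule $z$, and its gain is $\pi-c-G_z(\pi,c)=-G_z(c,\pi)$. For $c\in[\pi_-,\pi_+]$ this is non-positive, so it never beats a rule. For $c>\pi_+$, formula (9) shows that the best complement is that of $z_-$. For $c<\pi_-$ it is that of $z_+$. Both are linear classifiers on $S$. The error guarantees therefore hold against all sufficient decisions if users may also reverse a threshold.

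## C Proof of Theorem 3.3

Take $(e,b)=(0,\frac12)$ for part (a) and $(e,b)=(\frac16,\frac13)$ for part (b). Fix $y$ with $b(b+e)<y<b$, and let $\epsilon\to0$. The base rates are $\pi_0=1/2$ and $\pi_1=1/(1+\epsilon)$. The input has the following conditional laws.

| | high | middle | low |
|---|---|---|---|
| $A=0,\ Y=1$ | $b$ | $1-b$ | $0$ |
| $A=0,\ Y=0$ | $\epsilon^3y$ | $\epsilon^3(1-y)$ | $1-\epsilon^3$ |
| $A=1,\ Y=1$ | $1-\epsilon$ | $\epsilon$ | $0$ |
| $A=1,\ Y=0$ | $0$ | $\epsilon^2$ | $1-\epsilon^2$ |

Describe a decision by four numbers $(r,w,u,v)$. In group 0, its true positive rate is $r$ and its false positive rate is $\epsilon^3w$. In group 1, its false positive rate is $\epsilon^2u$ and its false negative rate is $\epsilon v$.

Every decision satisfies $w\ge Q(r)$, where $Q$ is the convex polygon through $(0,0)$, $(b,y)$ and $(1,1)$. If the decision selects fractions $h$ and $l$ of the high and low inputs of group 1, then
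$$u+v-1=\frac{(1-\epsilon)(1-h)}{\epsilon}+\frac{(1-\epsilon^2)\,l}{\epsilon^2}\ge0. \tag{14}$$
Sufficiency says that the label odds agree across groups on each side of the decision:
$$ru=w(1-\epsilon v),\qquad (1-r)(1-\epsilon^2u)=v(1-\epsilon^3w). \tag{15}$$

**Three rules.** The tuples $(1,1,1,0)$ and $(0,0,0,1)$ are attainable and satisfy (15). A third rule has $(r,w)=(b,y)$. Solving (15) for it gives $u\to y/b$ and $v\to1-b$. Since $y>b^2$, we have $u+v>1$ for small $\epsilon$, so this rule is attainable too.

**Two regular users.** Consider the users of group 1 whose errors are proportional to $u+v/\epsilon$ and to $v+u/\epsilon$. The first has $c=\pi_1$ and the second has $c>\pi_1$, so both are regular. In these units each has optimum $1$, by (14) and the first two rules.

Suppose that a threshold-sufficient score has thresholds $R_1$ and $R_2$ within a factor $1+e$ for these two users. Then
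$$v_1=O(\epsilon),\qquad u_1+v_1\le1+e,\qquad u_2=O(\epsilon),\qquad v_2\le1+e.$$
Thresholds are nested, and $v_1<v_2$ by (14). So $R_2\le R_1$.

By (15), $r_1=1-O(\epsilon)$. The first equation of (15), together with $w_2\ge(y/b)r_2$, forces $r_2=w_2=0$ for small $\epsilon$. The second equation then gives $v_2\le1$.

**All thresholds of this score.** A threshold $R\le R_2$ has $r=0$, and a threshold $R\ge R_1$ has $r=1-O(\epsilon)$.

Now let $R_2\le R\le R_1$. The first term of (14) is at most its value for $R_2$, which is $O(\epsilon)$. The second is at most its value for $R_1$, which is at most $e$. So $u+v\le1+e+O(\epsilon)$. By (15), $w=ru+O(\epsilon)$ and $v=1-r+O(\epsilon)$. Hence
$$Q(r)\le w\le r(r+e)+O(\epsilon).$$

Put $\xi=1-e/(1-b)$. The line through the points of the parabola $r(r+e)$ at $r=b$ and $r=\xi$ passes through $(1,1)$. Since $y>b(b+e)$, it follows that $Q(r)>r(r+e)$ on $(0,\xi)$ and that $Q(\xi)\ge\xi(\xi+e)$. Therefore every threshold has $r$ within $o(1)$ of $\{0\}\cup[\xi,1]$, uniformly over scores.

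**The third user.** Take the user of group 0 whose error is proportional to $1-r+w/(\xi+e)$. The ratio $Q(r)/r$ is non-decreasing, so
$$1-r+\frac{Q(r)}{\xi+e}\ge1\qquad\text{on }\{0\}\cup[\xi,1].$$
Every threshold therefore has error at least $1-o(1)$.

The third rule has error $1-b+y/(\xi+e)$. As $y\downarrow b(b+e)$, this tends to $3/4$ in case (a) and to $28/33$ in case (b). Since $33/28>7/6$, both claims follow. ∎

This population also shows that one bit can be arbitrarily bad. By (14), any single decision has $u\ge1/2$ or $v\ge1/2$. Its error is then at least $\mathrm{OPT}/(2\epsilon)$ for one of the two regular users.

## D Proof of Proposition 4.1

Within a group, the initial rank is stochastically non-increasing in $f$. Redrawing ranks uniformly inside an interval is a stochastically monotone operation, so the final rank has the same property. Thus each threshold $R$ of the learned score selects with a probability that is non-decreasing in $f$. It is therefore a mixture of constants and thresholds of $f$.

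Apply the standard uniform deviation bound for bounded VC-subgraph classes to the threshold indicators of $f$ and to their products with $Y$. Take a union bound over groups. With probability at least $1-\delta$, all these empirical means are within $O(\sqrt{\log(2N/\delta)/n})$ of their expectations. The same bound then holds for all mixtures.

The equations (1) hold exactly under the empirical distribution, and $p,q\in[0,1]$. The claim follows. ∎

## E Proof of Theorem 4.2

Since $\nu\le1$, we may assume $\gamma<\Delta$. Let groups $0$ and $1$ have base rates $\pi_-$ and $\pi_+$. Let $[s_-,s_+]$ be the smallest interval containing $S$ almost surely, and let $L\le1$ be its length.

For $s_-<t<s_+$, let $p(t)>q(t)$ be the two values of $S_t$. Put $D(t)=p(t)-q(t)$ and $D^*=\sup_tD(t)$. We have $\mathbb E_aS_t=q(t)+D(t)\,\mathbb E_aR_t$ and $\sum_a|\mathbb E_aS_t-\pi_a|\le\gamma$. Therefore
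$$\mathbb E_1R_t-\mathbb E_0R_t\ge\frac{\Delta-\gamma}{D^*}.$$
Integrating over $t$ gives
$$\frac{L(\Delta-\gamma)}{D^*}\le\mathbb E_1S-\mathbb E_0S\le\Delta+\kappa.$$
It follows that
$$L-D^*\le\frac{L(\kappa+\gamma)}{\Delta+\kappa}\le\frac{\kappa+\gamma}{\Delta}.$$

On $\{R_t=1\}$ we have $(S-S_t)_+\le s_+-p(t)$. On $\{R_t=0\}$, the positive and negative parts of $S-S_t$ have equal means, and the negative part is at most $q(t)-s_-$. Hence $\mathbb E(S-S_t)_+\le L-D(t)$. Taking the infimum over $t$ gives $\nu\le(\kappa+\gamma)/\Delta$.

If $\kappa=\gamma=0$, then $\nu=0$. Since $\mathbb E|S-S_t|=2\,\mathbb E(S-S_t)_+$, the score $S$ is an $L^1$ limit of two-valued variables. It is therefore two-valued. ∎
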